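# The Limits of User Reweighting in Softmax Recommender Systems with Many Competing Content Creators

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2024) propose raising user welfare by reweighting users in the rewards of competing content creators. We determine the worst-case power of this approach when creators are numerous, are paid for engagement, and are matched by an untruncated softmax with temperature $\beta$ over relevance scores in $[0,1]$. The answer is the factor

$$\kappa=\frac{\rho}{1+\ln\rho},\qquad \rho=\frac{1}{\beta(1-e^{-1/\beta})}.$$

For every $\varepsilon>0$, we construct games in which all local Nash equilibria, under all positive weights, lose a factor $\kappa-\varepsilon$ of the optimal welfare. We prove that approximating the best weights within $\kappa-\varepsilon$ is NP-hard. Both bounds are tight as the number of creators grows. In particular, a simple adaptive rule that sees only user satisfaction attains $\kappa$ against no-regret creators. Finally, in this limit, reweighting has a better worst-case equilibrium guarantee than doing nothing if and only if $\beta>\beta_c\approx0.081$.

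## 1 Introduction

Creators on a recommendation platform follow their rewards, and the content they settle on can serve users poorly. Yao et al. (2024) address this by giving each user a weight. The weight scales the rewards earned from that user (UIR), her matching temperature (SMT), or her retrieval cutoff (HMT). They pose the choice of weights as a bi-level program. For orthogonal users and many creators, they derive an update that shifts weight toward less satisfied users, and they report gains in simulations and on a live platform.

Their analysis concerns one small update. It leaves open how much welfare the best weights can secure, and whether such weights can be found. We answer both questions in the worst case, for their default engagement reward, many creators, and the untruncated matching used in the proofs of both of their theorems. Our contributions are as follows.

1. **A barrier.** In some games with orthogonal users and a common convex strategy set, every local equilibrium loses a factor $\kappa-\varepsilon$, whatever positive weights and raised temperatures the platform chooses (Theorem 1).
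2. **Tight hardness.** Even when some weights multiply equilibrium welfare by $\kappa-\varepsilon$, it is NP-hard to find weights that multiply it by more than $1+\varepsilon$ (Theorem 2).
3. **An optimal rule.** Weighting each user inversely to $\beta$ plus a running average of her satisfaction attains the factor $\kappa$ against many no-regret creators (Theorem 3).
4. **A critical temperature.** With many creators, doing nothing already attains $\kappa$ at every pure equilibrium exactly when $\beta\le\beta_c$ (Theorem 4).

At $\beta=1$, $0.1$ and $0.01$, the factor $\kappa$ is about $1.08$, $3.03$ and $17.8$. It grows like $1/(\beta\ln(1/\beta))$ as $\beta\to0$.

## 2 Related Work

Yao et al. (2023a) bound the price of anarchy of top-$K$ recommendation by 2. Their welfare counts the noise behind the softmax as user utility. In Yao et al. (2024), and here, the randomness belongs to the platform and only relevance counts. Theorem 1 shows that no temperature-independent bound then holds, even with optimal weights. Yao et al. (2023b) prove a welfare ceiling of $K/(K+1)+O(1/n)$ for a class of monotone rewards in a different model. We know of no earlier tight bound or hardness result for the reweighting problem studied here.

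Hron et al. (2023) and Acharya et al. (2024) study equilibria under softmax matching. Jagadeesan et al. (2023) relate the absence of specialization to convexity of a coordinatewise transform of the attainable relevance vectors. Our barrier uses an idea of the same kind.

Kleinberg and Oren (2011) show that reweighting projects can restore optimality when each player picks a single project. Roughgarden (2006) proves that doing nothing is an optimal approximation algorithm for selfish network design, a pattern that recurs here at low temperatures. Paccagnan and Gairing (2021) derive congestion taxes from a convex program and match them with Label Cover hardness. Their hardness comes from the social optimum itself, whereas ours comes from making a known good profile an equilibrium. Our upper bounds use smoothness arguments (Roughgarden, 2015) and the analysis of online gradient descent (Zinkevich, 2003).

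## 3 The Modeling of Competition and Intervention

We use the game of Yao et al. (2024) with cutoff $K=n$.

1. **Basic setups.** There are $m$ equally likely users and $n$ creators. Creator $i$ picks $s_i$ from a compact set $S_i\subseteq[0,1]^m$, and $s_{ij}$ is her relevance to user $j$. Up to scaling, this is dot-product relevance with users at an orthogonal basis. Any relevance function can be written this way.
2. **Intervention.** The platform picks weights $w_j>0$ (UIR) and temperatures $\tau_j\ge\beta$ (SMT). Thus $\beta>0$ is the lowest temperature it permits. *No intervention* means $w_j=1$ and $\tau_j=\beta$ for all $j$.
3. **Matching function.** User $j$ meets creator $i$ with probability $P_{ij}=e^{s_{ij}/\tau_j}/Z_j$, where $Z_j=\sum_k e^{s_{kj}/\tau_j}$.
4. **User utility and welfare.** User $j$ has satisfaction $\pi_j=\sum_i s_{ij}P_{ij}$, and welfare is $W=\frac1m\sum_j\pi_j$. We write $\mathrm{OPT}$ for the maximum of $W$ when all temperatures equal $\beta$.
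5. **Creator utility.** Creator $i$ earns $u_i=\frac1m\sum_j w_js_{ij}P_{ij}$.

At a pure Nash equilibrium (PNE), each $s_i$ is a best response in $S_i$. At a local Nash equilibrium (LNE), it is a best response in some neighborhood of itself in $S_i$. The *bi-level problem* of Yao et al. (2024) asks for weights $w$, with $\tau_j=\beta$, that maximize the welfare of the resulting LNE.

Throughout, let

$$F=e^{1/\beta},\qquad \rho=\frac{F}{\beta(F-1)},\qquad L=\ln\rho,\qquad \kappa=\frac{\rho}{1+L}.$$

Since $1-e^{-1/\beta}<1/\beta<e^{1/\beta}-1$, we have $1<\rho<F$. The function

$$\varphi(s)=se^{s/\beta}/F$$

is an increasing convex bijection of $[0,1]$. Let $g$ be its inverse, which is concave. We call $y_{ij}=\varphi(s_{ij})$ the *appeal* of creator $i$ to user $j$, and apply $\varphi$ and $g$ to vectors coordinatewise.

**Definition 1.** A game is *regular* if each $S_i=g(Y_i)$, where $Y_i$ is the set of nonnegative vectors lying below a convex combination of finitely many points of $[0,1]^m$. We call these points *generators*.

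Regular strategy sets are convex, because $\varphi$ is convex and $Y_i$ is convex and down-closed. In a regular game, LNEs exist and coincide with PNEs (Lemma 1). In computational statements, $\beta$ is a fixed rational and the input lists rational generators.

## 4 Limits of Intervention Mechanisms

### 4.1 The Insufficiency of Intervention

We start with an example. Take $q$ users, an integer $0<r<q$, and $x=r/q$. Every creator divides the same budget of appeal among the users:

$$Q=\Big\{y\in[0,1]^q:\ \sum_j y_j\le r\Big\}. \tag{1}$$

If all creators divide it evenly, welfare is $g(x)$. Alternatively, each can serve $r$ users perfectly, so that every user is served by a fraction $x$ of the creators. Welfare is then

$$G(x)=\frac{xF}{1+x(F-1)}.$$

Let $x^*=L/(F-1)$, which equals $\varphi(\beta L)$ and lies in $(0,1)$. Then

$$g(x^*)=\beta L,\qquad G(x^*)=\frac{\beta\rho L}{1+L}=\kappa\,g(x^*). \tag{2}$$

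Specialization is therefore better by a factor $\kappa$. However, a creator's marginal return on appeal to a user is lower than that of any rival who appeals to that user less. Weights cannot reverse this comparison, so they move all creators together and never separate them.

**Theorem 1.** For all $\beta,\varepsilon>0$ and all sufficiently large $n$, there is a regular game with a common strategy set and the following properties.

1. Without intervention there is a unique LNE, and its welfare $W_0>0$ satisfies $\mathrm{OPT}\ge(\kappa-\varepsilon)W_0$.
2. Under every intervention, every LNE has welfare at most $W_0$.

The bound also applies to every adaptive policy, provided creators play an LNE in each epoch. Appendix F extends it to raised cutoffs (HMT), to approximate equilibria under UIR, and to traffic rewards.

### 4.2 Hardness of the Bi-level Problem

One may still hope to find good weights whenever they exist. The next theorem rules this out unless P = NP. Here $W_0$ is the lowest welfare of an LNE without intervention.

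**Theorem 2.** Fix $\beta,\varepsilon>0$ and $n_0$. For regular games with $n\ge n_0$ and a constant number of generators per creator, it is NP-hard to distinguish two cases.

- **Yes:** some weights, with $\tau_j=\beta$, induce a unique LNE, and its welfare is at least $(\kappa-\varepsilon)W_0$.
- **No:** under every intervention, every LNE has welfare at most $(1+\varepsilon)W_0$.

Given a Yes instance, it is also NP-hard to find an intervention that has an LNE with welfare above $(1+\varepsilon)W_0$.

Hence the bi-level problem is NP-hard to approximate within any constant below $\kappa$, however the LNE is selected. These games have uniform orthogonal users and many creators, as in Theorem 2 of Yao et al. (2024). For general convex strategy sets, that theorem therefore cannot be strengthened to an efficient procedure with a fixed relative gain, even when a gain of almost $\kappa$ is available, unless P = NP.

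### 4.3 Meeting the Limit through Adaptive Reweighting

The following rule keeps the principle of Yao et al. (2024) that satisfied users should weigh less. It replaces their compounding exponential update by a bounded function of recent satisfaction.

> **Algorithm 1 (Harmonic Reweighting).** Set $\eta=1/\sqrt T$, and set $\theta_j^1=0$ and $\tau_j=\beta$ for all $j$. For $t=1,\dots,T$:
> 1. Deploy the weights $w_j^t=\beta/(\beta+\theta_j^t)$.
> 2. Observe the satisfactions $\pi_j^t$.
> 3. Set $\theta_j^{t+1}=\theta_j^t+\eta\,w_j^t(\pi_j^t-\theta_j^t)$.

The rule needs no knowledge of the strategy sets. Its weights differ by a factor of at most $1+1/\beta$. At $\beta=0.1$ this is 11, below the ratio of 25 that the clipping in Yao et al. (2024) allows.

Let $u_i^t$ be the utility under $w^t$. The total regret of a sequence of profiles is

$$\mathrm{Reg}=\sum_i\max_{s_i'\in S_i}\sum_{t=1}^T\big(u_i^t(s_i',s_{-i}^t)-u_i^t(s^t)\big).$$

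**Theorem 3.** (a) Let $\kappa_n=\min\{(1+F/n)\kappa,\ \kappa+2+L\}$. In any game, and for any sequence of profiles, Algorithm 1 satisfies

$$\frac1T\sum_{t=1}^TW(s^t)\ \ge\ \frac{\mathrm{OPT}}{\kappa_n}-\frac1{\beta\sqrt T}-\frac{\mathrm{Reg}}T.$$

(b) For regular games and fixed $\varepsilon>0$, one can compute in polynomial time weights under which every LNE has welfare at least $\mathrm{OPT}/\big((1+\varepsilon)(1+F/n)\kappa\big)$.

In a regular game, creators who play an LNE in every epoch have $\mathrm{Reg}\le0$. As $n\to\infty$, part (a) therefore matches Theorem 1, and part (b) matches Theorem 2. Also, $\kappa_n=(1+o(1))\kappa$ as $\beta\to0$, uniformly in $n$.

### 4.4 When Intervention Is Necessary

The equation $e^{L/2}=1+L$ has a unique positive root $L_c\approx2.513$. Since $L$ decreases in $\beta$, this root determines a temperature $\beta_c\approx0.081$.

**Theorem 4.** (a) If $\beta\le\beta_c$, then in any game every PNE without intervention has welfare at least $\mathrm{OPT}/\big((1+F/n)\kappa\big)$.

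(b) If $\beta>\beta_c$, there is $\varepsilon>0$ such that, for all large $n$, some regular game has an LNE without intervention whose welfare is at most $\mathrm{OPT}/(\kappa+\varepsilon)$.

Thus, for $\beta\le\beta_c$ and large regular games, doing nothing has the best worst-case ratio of any polynomial-time algorithm for the bi-level problem, unless P = NP. For $\beta>\beta_c$, reweighting has a strictly better ratio.

## 5 Conclusion

With engagement rewards, untruncated softmax matching and many creators, $\kappa$ is both the welfare loss that no weights can avoid and the approximation threshold for finding the best weights. These are worst-case statements, and they are compatible with the gains that Yao et al. (2024) observe in practice. We have not determined the exact factor for small $n$ or for $K<n$. We also leave open the welfare of local search dynamics before they converge.

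## References

- K. Acharya, V. Vangala, J. Wang, J. Ziani (2024). Producers equilibria and dynamics in engagement-driven recommender systems. arXiv:2401.16641.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
- J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus, S. Dean (2023). Modeling content creator incentives on algorithm-curated platforms. *ICLR*.
- M. Jagadeesan, N. Garg, J. Steinhardt (2023). Supply-side equilibria in recommender systems. *NeurIPS*.
- J. Kleinberg, S. Oren (2011). Mechanisms for (mis)allocating scientific credit. *STOC*.
- D. Paccagnan, M. Gairing (2021). In congestion games, taxes achieve optimal approximation. *EC*.
- R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.*
- J. B. Rosen (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*.
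- T. Roughgarden (2006). On the severity of Braess's paradox: designing networks for selfish users is hard. *JCSS*.
- T. Roughgarden (2015). Intrinsic robustness of the price of anarchy. *J. ACM*.
- F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu (2023a). How bad is top-$K$ recommendation under competing content creators? arXiv:2302.01971.
- F. Yao et al. (2023b). Rethinking incentives in recommender systems: are monotone rewards always beneficial? arXiv:2306.07893.
- F. Yao et al. (2024). User welfare optimization in recommender systems with competing content creators. arXiv:2404.18319.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Marginal Returns on Appeal

Define the scaled gradient $d_{ij}=\frac{mn}F\,\partial u_i/\partial y_{ij}$. Write $s=s_{ij}$, $P=P_{ij}$ and $\tau=\tau_j$. We have $\partial(sP)/\partial s=P+sP(1-P)/\tau$ and $\varphi'(s)=(1+s/\beta)e^{s/\beta}/F$. Hence

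$$d_{ij}=w_j\cdot\frac n{Z_j}\cdot\frac{(1+s/\tau)e^{s/\tau}}{(1+s/\beta)e^{s/\beta}}\cdot\Big(1-\frac{sP}{\tau+s}\Big). \tag{3}$$

**Lemma 1.** Fix a regular game and an intervention.

(a) An LNE exists. A profile is an LNE if and only if it is a PNE, and if and only if each $y_i$ maximizes $\langle d_i,\cdot\rangle$ over $Y_i$.

(b) At any profile, $y_{ij}>y_{kj}$ implies $d_{ij}<d_{kj}$.

(c) Always $0<d_{ij}\le w_j$. If $s_{kj}\le s_0$ for all $k$, then $d_{ij}\ge w_je^{-3s_0/\beta}(1-F/n)$.

*Proof.* All four factors in (3) are positive. The third equals 1 at $s=0$. It is nonincreasing, because its logarithmic derivative is $\frac1{\tau+s}+\frac1\tau-\frac1{\beta+s}-\frac1\beta\le0$.

(a) With the other creators fixed, both $Z_j$ and $P$ increase with $s$. So $d_{ij}$ decreases in $y_{ij}$, and $u_i$ is concave in $y_i$. Since $g$ is a homeomorphism, local optimality, global optimality and the first-order condition coincide. Rosen (1965) proves that a PNE exists whenever strategy sets are compact and convex and payoffs are continuous and concave in the player's own strategy. Apply this in the coordinates $y$.

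(b) The two creators share $Z_j$. Creator $i$ has the larger $s$ and the larger $P$, so her third factor is no larger and her fourth is strictly smaller.

(c) The last three factors are at most 1. Under the hypothesis they are at least $e^{-s_0/\beta}$, $e^{-2s_0/\beta}$ and $1-F/n$, where we use $P\le F/n$. ∎

**Lemma 2.** Fix a profile of a regular game, a set $J$ of users and a set $Q\subseteq[0,1]^J$. Suppose that, restricted to $J$, $y_i$ maximizes $\langle d_i,\cdot\rangle$ over $Q$ and $y_k$ maximizes $\langle d_k,\cdot\rangle$ over $Q$. Then $y_i$ and $y_k$ agree on $J$.

*Proof.* Adding the two optimality conditions gives $\sum_{j\in J}(d_{ij}-d_{kj})(y_{ij}-y_{kj})\ge0$. By Lemma 1(b), every term with $y_{ij}\ne y_{kj}$ is negative. ∎

## Appendix B. Proof of Theorem 1

By (2), we can choose $x=r/q\in(0,1)$ with $G(x)>(\kappa-\varepsilon)g(x)$. Take $q$ users and let every $Y_i$ be the set $Q$ of (1). Its generators are the 0/1 vectors with $r$ ones. Let $v_1,\dots,v_q$ be the cyclic shifts of one such vector.

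**The optimum.** Assign $v_1,\dots,v_q$ to the creators in rotation. For each user, the fraction of creators with relevance 1 tends to $x$, and the rest have relevance 0. Welfare tends to $G(x)$, so $\mathrm{OPT}\ge(\kappa-\varepsilon)g(x)$ for large $n$.

**Any intervention.** By Lemmas 1(a) and 2, all creators at an LNE choose the same $y\in Q$. Then $\pi_j=g(y_j)$, and concavity gives $W\le g(x)$.

**No intervention.** At this common strategy, with $s_j=g(y_j)$, equation (3) becomes

$$d_{ij}=e^{-s_j/\beta}\Big(1-\frac{s_j}{n(\beta+s_j)}\Big).$$

This is strictly decreasing in $s_j$. If $y_j>y_{j'}$, moving a little appeal from $j$ to $j'$ is feasible and increases $\langle d_i,\cdot\rangle$. So all coordinates of $y$ are equal. Since $d_i>0$, the budget is exhausted. Thus $y=x\mathbf 1$ and $W_0=g(x)$. ∎

## Appendix C. Proof of Theorem 2

A Label Cover instance has a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $f_p:\Sigma\to\Sigma$ for each edge $p$. A labeling $\chi$ satisfies $p=(a,b)$ if $\chi(b)=f_p(\chi(a))$. We use the following result (Arora et al., 1998; Raz, 1998).

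> For every $\gamma\in(0,1)$ there is an alphabet with $|\Sigma|\ge2$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where every labeling satisfies at most $\gamma|E|$ edges.

**Parameters.** Fix $\zeta\in(0,1)$ with $\zeta\le\varepsilon$ and $(\kappa-\zeta)/(1+\zeta)\ge\kappa-\varepsilon$. Then choose, in order:

1. $x=r/q$ with $G(x)\ge(\kappa-\zeta)g(x)$, and $Q,v_1,\dots,v_q$ as in Appendix B;
2. $\gamma>0$ with $\gamma F\le\zeta g(x)/2$, which fixes $\Sigma$;
3. a rational $\xi>0$ so small that $s_0=g(3\xi)$ satisfies $e^{-3s_0/\beta}\ge0.95$ and $2|\Sigma|Fs_0\le\zeta qg(x)/2$.

Duplicate all edges equally often until $q|E|\ge\max\{20F,n_0\}$.

**Construction.** There are $q$ *main users*, and a *label user* $(a,\ell)$ for each vertex $a$ and label $\ell$. There is one creator for each pair $(p,k)\in E\times[q]$.

For $p=(a,b)$, let $I_{\ell,\ell'}$ be the indicator vector of the two label users $(a,\ell)$ and $(b,\ell')$. Creator $(p,k)$ has two kinds of generators:

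- *generic* ones $(y,\ 3\xi I_{\ell,\ell'})$, for every generator $y$ of $Q$ and every pair with $\ell'\ne f_p(\ell)$;
- *specialist* ones $(v_k,\ 2\xi I_{\ell,\ell'})$, for every pair with $\ell'=f_p(\ell)$.

The construction takes polynomial time, and the number of generators per creator is constant.

Relevance to a label user never exceeds $s_0$. By Lemma 1(c), at every profile and under every intervention,

$$0.9\,w_j\le d_{ij}\le w_j\quad\text{for every label user }j. \tag{4}$$

Each creator is relevant to at most $2|\Sigma|$ label users, and $P_{ij}\le F/n$. The label users therefore have total satisfaction at most $2|\Sigma|Fs_0$.

Put $V=qg(x)/m$. Since $d_i>0$, at an LNE each $y_i$ is a convex combination of generators that maximize $\langle d_i,\cdot\rangle$. Call creator $i$ *locked* if all her maximizing generators are generic. The generic generators form a product set, so the main part of a locked creator's strategy maximizes $\langle d_i,\cdot\rangle$ over $Q$. By Lemma 2, all locked creators have the same main part.

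**Soundness.** Given an intervention, let $\chi(a)$ be a label $\ell$ that maximizes $w_{(a,\ell)}$. Suppose $\chi$ satisfies at most $\gamma|E|$ edges, and fix an LNE.

Consider a creator $(p,k)$ whose edge $p=(a,b)$ is violated. Let $\bar w=w_{(a,\chi(a))}+w_{(b,\chi(b))}$. By (4), the label part of each specialist generator has value at most $2\xi\bar w$ under $d_i$. The generic generator $(v_k,3\xi I_{\chi(a),\chi(b)})$ has the same main part, and its label part has value at least $2.7\xi\bar w$. So this creator is locked.

At least $(1-\gamma)n$ creators therefore share a main part $y\in Q$. The others receive total matching probability at most $\gamma F$ from each user. Hence $\pi_j\le g(y_j)+\gamma F$ for every main user, and

$$mW\le qg(x)+q\gamma F+2|\Sigma|Fs_0\le(1+\zeta)\,mV. \tag{5}$$

**No intervention.** All labels now tie in weight. The comparison above applies to every creator, using any violating pair on her edge. So everyone is locked and (5) holds. As in Appendix B, the common main part is $x\mathbf 1$. Thus

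$$V\le W_0\le(1+\zeta)V. \tag{6}$$

**Completeness.** Suppose $\chi$ satisfies every edge. Give each user $(a,\chi(a))$ a weight $M>(r+3\xi)/(0.6\xi)$, give all other users weight 1, and set $\tau_j=\beta$.

Consider creator $(p,k)$ at any profile. By (4), the specialist generator with labels $(\chi(a),\chi(b))$ has value at least $3.6\xi M$. Every other generator involves at most one user of weight $M$, so its value is at most $r+3\xi(M+1)<3.6\xi M$.

By Lemma 1(a), the unique LNE has every creator playing this specialist generator. Each main user then has satisfaction $G(x)$, so $W\ge(\kappa-\zeta)V\ge(\kappa-\varepsilon)W_0$.

**Conclusion.** Satisfiable instances give the Yes case. By (5) and (6), instances of value at most $\gamma$ give the No case. For the search statement, suppose an intervention has an LNE with welfare above $(1+\varepsilon)W_0$. By soundness, the labeling read off its weights satisfies more than $\gamma|E|$ edges. This can be checked in polynomial time, so finding such an intervention on Yes instances would solve the gap problem. ∎

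## Appendix D. Proof of Theorem 3

In this appendix and the next, all temperatures equal $\beta$ and $\delta=F/n$. For a profile, let $\bar y_j=\frac1n\sum_iy_{ij}$ and $A_j=F\bar y_j$.

**Lemma 3.** At every profile, $\displaystyle\pi_j\le\frac{A_j}{1+A_j/(\beta\rho)}\le\kappa\,g(\bar y_j)$.

*Proof.* The function $s/(1-e^{-s/\beta})$ is increasing and equals $\beta\rho$ at $s=1$. So $e^{s/\beta}\ge1+se^{s/\beta}/(\beta\rho)$ on $[0,1]$. Averaging over creators gives $Z_j/n\ge1+A_j/(\beta\rho)$. Since $\pi_j=nA_j/Z_j$, the first inequality follows.

Now write $g(\bar y_j)=\beta\ell$, so that $A_j=\beta\ell e^\ell$. The middle expression equals $\beta\ell\rho/(\rho e^{-\ell}+\ell)$. Its denominator is smallest at $\ell=L$, where it equals $1+L$. ∎

Let $s$ and $s^*$ be two profiles, and let stars mark quantities evaluated at $s^*$. The total unweighted reward from user $j$ over all unilateral deviations to $s^*$ is

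$$D_j=\sum_is^*_{ij}P_{ij}(s_i^*,s_{-i}).$$

**Lemma 4.** We have

$$D_j\ge\frac{A_j^*e^{-\pi_j/\beta}}{1+\delta}. \tag{7}$$

Moreover, if $0\le\lambda\le g(\bar y_j^*)/(1+\delta)$, or if $\lambda=\pi_j^*/(\kappa+2+L)$, then

$$D_j-\pi_j\ge(1+\lambda/\beta)(\lambda-\pi_j). \tag{8}$$

*Proof.* The entropy of $(P_{ij})_i$ is $\ln Z_j-\pi_j/\beta$, and it is at most $\ln n$. So $Z_j\le ne^{\pi_j/\beta}$. A single deviation raises $Z_j$ by at most $F\le\delta Z_j$. This proves (7).

Put $h=(\lambda-\pi_j)/\beta$. Then (8) is equivalent to $D_j\ge\lambda(1+h)$.

In the first case, convexity of $\varphi$ gives $\lambda e^{\lambda/\beta}\le A_j^*/(1+\delta)$. By (7), $D_j\ge\lambda e^h\ge\lambda(1+h)$.

In the second case, we may assume $\pi_j^*>0$. Lemma 3 gives $A_j^*\ge(\pi_j^*/\kappa)e^{\pi_j^*/(\kappa\beta)}$, so $Z_j^*=nA_j^*/\pi_j^*\ge ne^{\lambda/\beta}/\kappa$. A deviation raises $Z_j$ by at most $Z_j^*$. Therefore

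$$D_j\ge\frac{\pi_j^*Z_j^*}{Z_j+Z_j^*}\ge\frac{\pi_j^*}{1+\kappa e^{-h}}.$$

Finally, $h\le1/(\kappa\beta)\le1+L$, so $(1+h)(1+\kappa e^{-h})\le1+h+\kappa\le\kappa+2+L$. ∎

**Part (a).** Let $s^*$ be optimal and put $\lambda_j=\pi_j^*/\kappa_n$. By Lemmas 3 and 4, inequality (8) holds in every round.

Fix a user and drop her index. Since $\eta w^t\le1$, every $\theta^t$ lies in $[0,1]$. Let $\Delta^t=w^t(\pi^t-\theta^t)$, so that $|\Delta^t|\le1$. We have $w^t(1+\lambda/\beta)=1+w^t(\lambda-\theta^t)/\beta$. Multiplying (8) by $w^t$ therefore gives

$$w^t(D^t-\pi^t)\ \ge\ \lambda-\pi^t+\frac{w^t(\lambda-\theta^t)^2}\beta-\frac{(\lambda-\theta^t)\Delta^t}\beta. \tag{9}$$

The update rule gives

$$(\theta^{t+1}-\lambda)^2=(\theta^t-\lambda)^2-2\eta(\lambda-\theta^t)\Delta^t+\eta^2(\Delta^t)^2.$$

Telescoping yields $\sum_t(\lambda-\theta^t)\Delta^t\le\frac1{2\eta}+\frac{\eta T}2=\sqrt T$. Now drop the square in (9), sum over rounds, and average over users:

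$$\mathrm{Reg}\ \ge\ \frac1m\sum_{t,j}w_j^t(D_j^t-\pi_j^t)\ \ge\ \frac{T\cdot\mathrm{OPT}}{\kappa_n}-\sum_tW(s^t)-\frac{\sqrt T}\beta.$$

**Part (b).** Let $\Psi=\frac1m\sum_jg(\bar y_j)$. By Lemma 3, $\max\Psi\ge\mathrm{OPT}/\kappa$. As $\Psi$ is increasing, it suffices to maximize it over convex combinations of generators. It is concave and Lipschitz in their coefficients. Since $g(y)\ge y$, its maximum is either zero or at least inverse-exponential in a polynomial of the input size.

The ellipsoid method and rounding therefore give, in polynomial time, a profile $s^*$ and rationals $0\le\lambda_j\le g(\bar y_j^*)/(1+\delta)$ with

$$\frac1m\sum_j\lambda_j\ge\frac{\max\Psi}{(1+\varepsilon)(1+\delta)}.$$

Set $w_j=\beta/(\beta+\lambda_j)$. Every LNE is a PNE, so (8) gives $0\ge\sum_jw_j(D_j-\pi_j)\ge\sum_j(\lambda_j-\pi_j)$. ∎

## Appendix E. Proof of Theorem 4

The function $e^{L/2}-1-L$ is strictly convex and vanishes at $0$ and $L_c$. So $\beta\le\beta_c$ is equivalent to $\rho\ge(1+L)^2$.

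**Part (a).** Let $\mu=\rho/(1+L)^2$. We claim that for all $a,\omega\ge0$,

$$\frac{\rho a}{\rho+a}\le\mu\,(ae^{-\omega}-\omega)+\kappa\omega. \tag{10}$$

For $\nu>0$, the maximum of $\rho a/(\rho+a)-\nu a$ over $a\ge0$ is $\rho(1-\sqrt\nu)_+^2$. Take $\nu=\mu e^{-\omega}$ and note that $\kappa-\mu=\mu L$. Then (10) reduces to

$$H(\omega):=e^{(L-\omega)/2}+\sqrt{L\omega}\ \ge\ 1+L.$$

For $\omega>0$, the derivative $H'(\omega)$ has the sign of $Le^{-L}-\omega e^{-\omega}$. Since $L>1$, the function $H$ first rises, then falls until $\omega=L$, and then rises again. We have $H(0)=\sqrt\rho\ge1+L$ and $H(L)=1+L$. This proves (10).

Let $s$ be a PNE and $s^*$ an optimum. Put $\omega_j=\pi_j/\beta$ and $a_j=A_j^*/(\beta(1+\delta))$. The equilibrium conditions and (7) give $\sum_j(a_je^{-\omega_j}-\omega_j)\le0$. Lemma 3 gives $\pi_j^*\le\beta(1+\delta)\rho a_j/(\rho+a_j)$. Summing (10) over users yields $\mathrm{OPT}\le(1+\delta)\kappa W(s)$.

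**Part (b).** Now $G'(x^*)=F/(1+L)^2<F/\rho$. So some rational $x=r/q$ slightly below $x^*$ satisfies $G(x)+(x^*-x)F/\rho>G(x^*)$.

Choose $0<\alpha<q(x^*-x)/\rho$ with $qG(x)+F\alpha>qG(x^*)$. Since $g'(0)=F$, some integer $N\ge\alpha$ satisfies

$$qG(x)+Ng(\alpha/N)>qG(x^*)=\kappa\,q\,g(x^*). \tag{11}$$

Take $q$ main users and $N$ fringe users. Each creator has two generators, $(x^*\mathbf 1,\ 0)$ and $(v_k,\ \frac\alpha N\mathbf 1)$, with $k$ assigned in rotation.

Suppose everyone plays the first generator. By (3), $d_{ij}=\frac1\rho\big(1-\frac L{n(1+L)}\big)$ on main users and $d_{ij}=1$ on fringe users. Moving to the second generator changes $\langle d_i,\cdot\rangle$ by

$$\alpha-\frac{q(x^*-x)}\rho\Big(1-\frac L{n(1+L)}\Big),$$

which is negative for large $n$. So this profile is an LNE, with $mW=qg(x^*)$. If everyone plays the second generator, $mW$ tends to the left side of (11). ∎

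## Appendix F. Extensions of the Lower Bounds

**Truncated matching.** Suppose the default cutoff $K$ is large, $n\ge K$, and the platform may also choose cutoffs $K_j\in[K,n]$. Use the game of Theorem 1 with $K$ creators, and add $n-K$ creators whose only strategy is zero. Every positive score is retrieved, so for the original creators the only change is a constant $K_j-K$ added to $Z_j$. Lemmas 1(a), 1(b) and 2 are unaffected, and $\pi_j\le g(y_j)$ at the common strategy. Theorem 1 therefore holds against UIR, SMT and HMT together, with $\mathrm{OPT}$ evaluated at $(\beta,K)$.

**Approximate equilibria under UIR.** Replace $Q$ by a compact strictly convex body $Q'\subseteq Q$ that contains points close to each $v_k$, and use the strategy set $g(Q')$. For large $n$, specialization still gives welfare as close to $G(x)$ as desired.

By compactness, for each $\zeta>0$ there is $c>0$ with the following property. If $y,y'\in Q'$ and $\|y-y'\|_\infty\ge\zeta$, then $\frac12(y+y')+c\mathbf 1\in Q'$.

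At any profile, $u_i=\langle z,y_i\rangle$ with $z_j=w_jF/(mZ_j)$, and a deviation to $y$ earns at least $\langle z,y\rangle/(1+F/n)$. If two creators are $\zeta$ apart, the poorer one can thus gain a factor $(1+c)/(1+F/n)$. For large $n$, any profile where nobody can gain a factor $1+c/2$ therefore has all creators within $\zeta$ of one another. Since $g$ is $F$-Lipschitz, its welfare is at most $g(x)+F\zeta$. The tolerance $c/2$ depends on neither $n$ nor $w$.

**Traffic rewards.** The proofs in Yao et al. (2024) use the reward $u_i=\frac1m\sum_jw_jP_{ij}$. For this reward, define appeal and regularity through $\varphi(s)=(e^{s/\beta}-1)/(F-1)$. After scaling by $mn/(F-1)$, equation (3) becomes

$$d_{ij}=\frac{\beta w_j}{\tau}\cdot\frac n{Z_j}\cdot e^{s/\tau-s/\beta}\cdot(1-P).$$

For $n\ge2$, Lemmas 1 and 2 hold with $\beta w_j/\tau_j$ in place of $w_j$. At a common strategy without intervention, $d_{ij}=e^{-s_j/\beta}(1-1/n)$ is again strictly decreasing. The arguments of Appendices B and C then apply with the same substitution. Since now $G(x)/g(x)\to\rho$ as $x\to0$, Theorems 1 and 2 hold with the larger factor $\rho$ in place of $\kappa$.
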